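# A short proof of the consistency of the total least squares estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Shklyar's theorems on weak and strong consistency of the total least squares (TLS) estimator in the homoskedastic errors-in-variables regression. The assumptions are unchanged: the response is multivariate, the error covariance matrix may be singular, only the smallest eigenvalue of the design is restricted, and the estimator may be defined by any unitarily invariant norm. The proof consists of one elementary bound for a fixed sample and one maximal inequality. It needs no simultaneous diagonalization, canonical angles or eigenvector perturbation theorems. Existence and uniqueness of the estimator are proved as well.

## 1 Introduction

We study the functional errors-in-variables model
$$
a_i=a_i^0+\tilde a_i,\qquad b_i=X_0^\top a_i^0+\tilde b_i,\qquad i=1,2,\dots
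$$
The vectors $a_i^0\in\mathbb R^n$ are nonrandom and unknown, and $\tilde a_i,\tilde b_i$ are errors. The task is to recover the $n\times d$ matrix $X_0$ from the first $m$ pairs $(a_i,b_i)$. The TLS method makes the smallest correction of the data after which they satisfy $d$ exact linear relations.

Consistency of this estimator was established by Gleser [7], Gallo [6], and Kukush and Van Huffel [8]. Their conditions restrict both ends of the spectrum of $A_0^\top A_0$, where $A_0=[a_1^0,\dots,a_m^0]^\top$. Shklyar [11] removed the restriction on the largest eigenvalue. In [12] he gave full proofs, together with uniqueness and the extension to unitarily invariant norms. For such norms see also Pešta [10]. Aishima [1, 2] later treated constrained and collinear models by projection methods. He assumes identically distributed errors and convergence of $m^{-1}A_0^\top A_0$, so his results do not cover those of [12].

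The proof in [12] first describes the minimizers through a possibly singular matrix pencil. It then rescales the pencil, applies a perturbation bound for its invariant subspaces, and converts a bound for canonical angles into a bound for $\widehat X-X_0$. We reach the same theorems without solving the minimization problem. We compare a minimizer with a single trial correction and apply the Pythagorean theorem. No result of [11, 12] is used.

Several ingredients are borrowed. The trial correction is standard; see [12, Proposition 7.2]. Comparison with the true parameter is the usual device for extremum estimators, and it also underlies [12, Lemma 6.6]. Splitting the noise along the column space of the signal is classical in least squares, and Cai and Zhang [3] use it for singular subspaces. Averaging singular values is a standard majorization argument [5, 9]. Our treatment of $\operatorname{Ker}\Sigma$ and our moment estimates parallel [12, Proposition 8.1, Theorem 6.8 and Section 8.3]. The contribution is the direct route from these ingredients to the theorems.

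Section 2 defines the model and the estimator. The theorems are stated in Sections 3 and 4, and the argument is outlined in Section 5. Section 6 lists the classical facts that we need. Section 7 states the two main estimates. All proofs are in Section 8.

### Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. Its pseudoinverse is $M^\dagger$, and $P_M$ is the orthogonal projector onto its column space. A vector $x\in\mathbb R^{n+d}$ is split as $x=\binom uv$ with $u\in\mathbb R^n$, $v\in\mathbb R^d$. The dependence of matrices on $m$ is usually suppressed.

## 2 The model and the estimator

### 2.1 Statistical model

Let $C$ and $\widetilde C=(\delta_{ij})$ be the $m\times(n+d)$ matrices with rows $(a_i^\top,b_i^\top)$ and $\tilde c_i^\top=(\tilde a_i^\top,\tilde b_i^\top)$. Then
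$$
C=C_0+\widetilde C,\qquad C_0=A_0\,[\,I_n\ \ X_0\,],\qquad C_0Z=0\quad\text{for}\quad Z=\binom{X_0}{-I_d}.
$$
The standing assumptions are those of [12]:
$$
\tilde c_1,\tilde c_2,\dots\ \text{are independent},\qquad \mathbb E\,\tilde c_i=0,\qquad \mathbb E\,\tilde c_i\tilde c_i^\top=\Sigma; \tag{1}
$$
$$
\operatorname{rk}(\Sigma Z)=d. \tag{2}
$$
Put $S=\Sigma^{1/2}$, so that $S^\dagger S=P_\Sigma$, and put
$$
\lambda_m=\lambda_{\min}(A_0^\top A_0).
$$
The sequence $\lambda_m$ is nondecreasing, because each observation adds a positive semidefinite term to $A_0^\top A_0$.

### 2.2 Total least squares (TLS) estimator

Fix a unitarily invariant norm $\|\cdot\|_{\rm U}$ on $m\times(n+d)$ matrices. Take a solution $\Delta$ of the problem
$$
\|\Delta S^\dagger\|_{\rm U}\to\min,\qquad \Delta(I-P_\Sigma)=0,\qquad \operatorname{rk}(C-\Delta)\le n, \tag{3}
$$
and then a solution $\widehat X$ of
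$$
(C-\Delta)\binom{\widehat X}{-I_d}=0. \tag{4}
$$
If (4) has no solution, $\widehat X$ is defined arbitrarily. The Frobenius norm gives the usual TLS estimator. The spectral norm amounts to minimizing $\lambda_{\max}(\Delta\Sigma^\dagger\Delta^\top)$.

## 3 Known consistency results

The following are Theorems 3.5–3.7 of [12], in the general form given by Theorem 4.2 and Remark 4.2-1 there. They hold for every unitarily invariant norm and every choice of solutions in (3) and (4). Each involves the moment condition
$$
\sup_{i,j}\mathbb E|\delta_{ij}|^{2r}<\infty. \tag{5}
$$

**Theorem 3.1** (Shklyar). *If (5) holds for some $r\in[1,2]$ and $m^{-1/r}\lambda_m\to\infty$, then $\widehat X\to X_0$ in probability.*

**Theorem 3.2** (Shklyar). *If (5) holds for some $r\ge2$ and $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r<\infty$ for some $m_0$, then $\widehat X\to X_0$ almost surely.*

**Theorem 3.3** (Shklyar). *If (5) holds for some $r\in[1,2]$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$, then $\widehat X\to X_0$ almost surely.*

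## 4 Existence and uniqueness of the estimator

The next theorem contains the remaining assertions of [12, Theorems 4.1 and 4.2].

**Theorem 4.1.** *The minimum in (3) is always attained, and $\dim\operatorname{Ker}(C-\Delta)\ge d$ for every feasible $\Delta$. Moreover, consider the statements:*

1. *For every solution $\Delta$ of (3), equation (4) has exactly one solution.*
2. *For the Frobenius norm, problem (3) has exactly one solution.*

*Under the conditions of Theorem 3.1, both hold with probability tending to one. Under those of Theorem 3.2 or 3.3, almost surely both hold for all large $m$.*

## 5 Sketch of the proof of Theorems 3.1–3.3

Let $H=P_{A_0}$. The matrix $(I-H)C$ contains only noise. Hence, for every $x$,
$$
\|Cx\|^2=\|HCx\|^2+\bigl(m+o(\lambda_m)\bigr)\|Sx\|^2 .
$$
A comparison with the trial correction shows that every minimizer satisfies $\|\Delta S^\dagger\|^2\le m+o(\lambda_m)$. So, for $x\in\operatorname{Ker}(C-\Delta)$,
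$$
\|Cx\|^2\le\bigl(m+o(\lambda_m)\bigr)\|Sx\|^2 .
$$
The terms $m\|Sx\|^2$ cancel and leave $\|HCx\|=o(\sqrt{\lambda_m})\|x\|$. Since $H$ has rank at most $n$, it removes almost all of the noise, and the same bound holds for $C_0x=A_0(u+X_0v)$. Therefore $\|u+X_0v\|=o(1)\|x\|$ on the kernel, which gives $\widehat X\to X_0$.

## 6 Relevant classical results

### 6.1 Unitarily invariant norms

By the singular value decomposition, $\|M\|_{\rm U}=\Phi(\sigma_1(M),\sigma_2(M),\dots)$, where $\Phi(s)=\|\operatorname{diag}(s)\|_{\rm U}$. The norm $\Phi$ is invariant under permutations and sign changes of the coordinates. Being convex and even in each coordinate, it is nondecreasing in each coordinate on the nonnegative orthant.

### 6.2 Inequalities for sums

Let $p\ge1$, and let $\xi_1,\dots,\xi_m$ be independent centered random variables with finite $p$th moments. The Kolmogorov–Doob and Marcinkiewicz–Zygmund inequalities (see [4]) state that, for $t>0$,
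$$
t^p\,\mathbb P\Bigl(\max_{k\le m}\Bigl|\sum_{i\le k}\xi_i\Bigr|>t\Bigr)\ \le\ \mathbb E\Bigl|\sum_{i\le m}\xi_i\Bigr|^p\ \le\ K_p\,\mathbb E\Bigl(\sum_{i\le m}\xi_i^2\Bigr)^{p/2}, \tag{6}
$$
where $K_p$ depends only on $p$.

## 7 Bounds for a finite sample

Put $G=\widetilde CS^\dagger$. Its rows are independent and centered, with covariance matrix $P_\Sigma$. By (1), $(I-P_\Sigma)\tilde c_i$ has zero second moment. After discarding a null event, we therefore have $\widetilde C=GS$ for all $m$. With $H=P_{A_0}$, we measure the noise by
$$
\eta_m=\|G^\top G-mP_\Sigma\|+\|HG\|^2 .
$$

**Proposition 7.1.** *Suppose that $m\ge d$, $\lambda_m>0$ and*
$$
\varepsilon:=3d\sqrt{\|\Sigma\|\,\eta_m/\lambda_m}<1 .
$$

1. *For every solution $\Delta$ of (3), equation (4) has exactly one solution, and*
$$
\|\widehat X-X_0\|\le\frac{\varepsilon}{1-\varepsilon}\,\|Z\|.
$$
2. *For the Frobenius norm, the solution of (3) is unique.*

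**Lemma 7.2.** *If (5) holds for some $r\in[1,2]$, then there is a constant $K$ such that*
$$
\mathbb P\Bigl(\max_{k\le m}\eta_k>t\Bigr)\le\frac{Km}{t^r}\qquad\text{for all } m\ge1,\ t>0 .
$$

## 8 Appendix: Proofs

### 8.1 Trial corrections and existence

Call an $(n+d)\times d$ matrix $X$ *normalized* if $X^\top\Sigma X=I$, that is, if $SX$ has orthonormal columns. For such $X$ put
$$
\Delta_X=CXX^\top\Sigma .
$$
This matrix is feasible in (3), because $\Sigma(I-P_\Sigma)=0$ and $(C-\Delta_X)X=0$. The matrix $\Delta_XS^\dagger=CX(SX)^\top$ has the same nonzero singular values as $CX$.

By (2), the matrix $Z_1=Z(Z^\top\Sigma Z)^{-1/2}$ is well defined, and it is normalized. So the feasible set is nonempty. It is a closed subset of the space $\{\Delta:\Delta=\Delta P_\Sigma\}$, on which the objective is a norm. Hence the minimum is attained. The rank constraint gives $\dim\operatorname{Ker}(C-\Delta)\ge d$. This proves the first sentence of Theorem 4.1.

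### 8.2 Proof of Proposition 7.1, part 1

Write $\eta=\eta_m$ and
$$
\alpha=\sqrt{\max(m-\eta,0)},\qquad \beta=\sqrt{m+\eta},\qquad \tau=d\beta-(d-1)\alpha .
$$
Since $\tau-\alpha=d(\beta-\alpha)$ and $\tau+\alpha\le d(\beta+\alpha)$, we have $\tau^2-\alpha^2\le2d^2\eta$.

As $(I-H)C_0=0$, every $x\in\mathbb R^{n+d}$ satisfies
$$
\|(I-H)Cx\|^2=\|GSx\|^2-\|HGSx\|^2\ge(m-\eta)\|Sx\|^2 .
$$
The left side is also nonnegative, so
$$
\|Cx\|^2\ge\|HCx\|^2+\alpha^2\|Sx\|^2 . \tag{7}
$$

Let $\Delta$ solve (3). Put $W=\Delta S^\dagger$, $\sigma_j=\sigma_j(W)$ and $V=\operatorname{Ker}(C-\Delta)$. Then $\Delta=WS$, so $Cx=WSx$ for $x\in V$.

*1. We show that $\sigma_d\ge\alpha$.* Suppose that $x\in V$ and $Sx=0$. Then $A_0(u+X_0v)=C_0x=(W-G)Sx=0$. Since $\lambda_m>0$, this gives $x=-Zv$, and then $v=0$ by (2). Thus $S$ is injective on $V$, and $\dim SV\ge d$. By (7), $\|Wy\|\ge\alpha\|y\|$ for all $y\in SV$. Hence $\sigma_d\ge\alpha$.

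*2. We show that $\sigma_1\le\tau$.* The matrix $CZ_1=G(SZ_1)$ has $d$ columns, and its spectral norm is at most $\|G\|\le\beta$. Let $e=(1,\dots,1,0,\dots,0)$ have $d$ ones. Average the vector $(\sigma_1,\dots,\sigma_d,0,\dots,0)$ over the cyclic shifts of its first $d$ coordinates. By Section 6.1 and the minimality of $\Delta$,
$$
\frac{\sigma_1+\dots+\sigma_d}{d}\,\Phi(e)\le\Phi(\sigma_1,\dots,\sigma_d,0,\dots,0)\le\|W\|_{\rm U}\le\|\Delta_{Z_1}S^\dagger\|_{\rm U}\le\beta\,\Phi(e).
$$
So $\sigma_1+\dots+\sigma_d\le d\beta$, and step 1 gives $\sigma_1\le\tau$. Consequently, every $x\in V$ satisfies
$$
\|Cx\|\le\tau\|Sx\| . \tag{8}
$$

*3. We locate the vectors satisfying (8).* For any such $x$, in $V$ or not, (7) gives $\|HCx\|^2\le2d^2\eta\|Sx\|^2$. Since $C_0x=HCx-HGSx$,
$$
\sqrt{\lambda_m}\,\|u+X_0v\|\le\|C_0x\|\le(\sqrt2\,d+1)\sqrt\eta\,\|Sx\| .
$$
Thus (8) implies
$$
\|u+X_0v\|\le\varepsilon\|x\| . \tag{9}
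$$
As $\varepsilon<1$, inequality (9) with $v=0$ forces $x=0$. Hence the map $x\mapsto v$ is injective on any subspace on which (8) holds, and such a subspace has dimension at most $d$.

*4. We conclude.* Since $\dim V\ge d$, the map $x\mapsto v$ is a bijection of $V$ onto $\mathbb R^d$. So (4) has exactly one solution. Applying (9) to $x=\binom{\widehat X}{-I}w$ for all unit vectors $w$, we obtain
$$
\|\widehat X-X_0\|\le\varepsilon\left\|\binom{\widehat X}{-I}\right\|\le\varepsilon\bigl(\|Z\|+\|\widehat X-X_0\|\bigr).
$$
This is the required bound. ∎

### 8.3 Proof of Lemma 7.2

Write $G_k=(g_{ij})$ and $H_k$ for the matrices at sample size $k$. By (5), $\sup_{i,j}\mathbb E|g_{ij}|^{2r}<\infty$. It suffices to prove the bound for each of the two terms of $\eta_k$.

Each of the $(n+d)^2$ entries of $G_k^\top G_k-kP_\Sigma$ is the $k$th partial sum of independent centered variables $\xi_i=g_{ij}g_{il}-\mathbb E\,g_{ij}g_{il}$, whose $r$th moments are bounded. Since $(\sum\xi_i^2)^{r/2}\le\sum|\xi_i|^r$, inequality (6) with $p=r$ gives the bound for the first term.

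Next, $\|H_kG_k\|_F^2$ is a sum of at most $n(n+d)$ terms $(\sum_iq_ig_{ij})^2$, where $q$ runs through a nonrandom orthonormal basis of the range of $H_k$. By (6) with $p=2r$ and Jensen's inequality with weights $q_i^2$,
$$
\mathbb E\Bigl|\sum_iq_ig_{ij}\Bigr|^{2r}\le K_{2r}\,\mathbb E\Bigl(\sum_iq_i^2g_{ij}^2\Bigr)^r\le K_{2r}\sup_i\mathbb E|g_{ij}|^{2r}.
$$
So $\mathbb E\|H_kG_k\|^{2r}$ is bounded in $k$. Markov's inequality, summed over $k\le m$, gives the bound for the second term. ∎

### 8.4 Proof of Theorems 3.1–3.3

In all three theorems $\lambda_m\to\infty$. By part 1 of Proposition 7.1, it is enough to show that $\eta_m/\lambda_m\to0$ in the appropriate sense. Fix $\gamma>0$.

*Theorem 3.1.* By Lemma 7.2, $\mathbb P(\eta_m>\gamma\lambda_m)\le K\gamma^{-r}m\lambda_m^{-r}\to0$.

*Theorem 3.3.* By the monotonicity of $\lambda_m$ and Lemma 7.2, for large $j$,
$$
\mathbb P\bigl(\eta_m>\gamma\lambda_m\ \text{for some } m\in[2^j,2^{j+1}]\bigr)\le K\gamma^{-r}\,2^{j+1}\lambda_{2^j}^{-r}.
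$$
The right side is summable in $j$ by Cauchy's condensation test. The Borel–Cantelli lemma, applied for $\gamma=1,\frac12,\frac13,\dots$, gives $\eta_m/\lambda_m\to0$ almost surely.

*Theorem 3.2.* Put $t_m=\sqrt m/\lambda_m$. Considering the cases $t_m^r\le1/m$ and $t_m^r>1/m$ separately, we get
$$
\lambda_m^{-2}=t_m^2/m\le m^{-1-2/r}+t_m^{r+2}.
$$
The right side is summable because $\sum t_m^r<\infty$. The fourth moments of the errors are bounded, so the conditions of Theorem 3.3 hold with $r=2$. ∎

### 8.5 Proof of uniqueness

*Proof of Proposition 7.1, part 2.* Let $L$ be the sum of the spaces $\operatorname{Ker}(C^\top C-\mu\Sigma)$ over all real $\mu\le\tau^2$. If $x_\mu$ and $x_\nu$ lie in the spaces with indices $\mu\ne\nu$, then
$$
\mu\,x_\nu^\top\Sigma x_\mu=x_\nu^\top C^\top Cx_\mu=\nu\,x_\nu^\top\Sigma x_\mu ,
$$
so $x_\nu^\top\Sigma x_\mu=x_\nu^\top C^\top Cx_\mu=0$. For a finite sum $x=\sum x_\mu\in L$ it follows that
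$$
\|Cx\|^2=\sum\mu\|Sx_\mu\|^2\le\tau^2\|Sx\|^2 .
$$
Step 3 of Section 8.2 now gives $\dim L\le d$.

Let $\Delta$ be a minimizer for the Frobenius norm, with $W$ and $V$ as in Section 8.2. We know that $\dim V=d$ and that $S$ is injective on $V$. So $V$ is the column space of a normalized matrix $X$. Since $CX=WSX$, we have $\Delta_XS^\dagger=WP_{SX}$, and therefore
$$
\|W\|_F^2=\|\Delta_XS^\dagger\|_F^2+\|W-\Delta_XS^\dagger\|_F^2 .
$$
By minimality, $\Delta=\Delta_X$. By Section 8.1, $X$ then minimizes $\|CX\|_F^2$ among all normalized matrices.

The constraint $X^\top\Sigma X=I$ is regular: for any symmetric $M$, its derivative in the direction $XM/2$ equals $M$. The Lagrange multiplier rule thus gives $C^\top CX=\Sigma X\Lambda$ with a symmetric matrix $\Lambda$. Multiplying $X$ on the right by an orthogonal matrix does not change $\Delta_X$, so we may take $\Lambda$ diagonal. Each column $x$ of $X$ then satisfies $C^\top Cx=\mu\Sigma x$, where $\mu=\|Cx\|^2\le\tau^2$ by (8).

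Hence $V\subset L$, and comparing dimensions gives $V=L$. The space $L$ does not depend on $\Delta$. Any two normalized matrices spanning $L$ differ by an orthogonal right factor, so they give the same $\Delta_X$. ∎

*End of the proof of Theorem 4.1.* By Section 8.4, the hypotheses of Proposition 7.1 hold with probability tending to one in the setting of Theorem 3.1. They hold almost surely for all large $m$ in the setting of Theorem 3.2 or 3.3. The two parts of the proposition give statements 1 and 2. ∎

## 9 Conclusion

The consistency, existence and uniqueness theorems of [12] follow, under their original assumptions, from the trial corrections, inequality (7) and one maximal inequality. Singular covariance matrices and all unitarily invariant norms are handled by the same argument. The proof also shows that Theorem 3.2 is a special case of Theorem 3.3, so bounded fourth moments suffice in it for every $r\ge2$.

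The bound of Proposition 7.1 is designed for consistency and does not give the optimal rate of convergence. The description of the minimizers for arbitrary data in [12, Section 7] is of separate interest; it is neither needed nor reproved here.
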